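\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathscr{B}}
\newcommand{\Lay}{\mathscr{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Vmin}{V_{\mathrm{min}}}
\newcommand{\Vmax}{V_{\mathrm{max}}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{{\bf A Short Proof of the Complexity Bound\\ for Sample Reuse over Nested Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample reuse provides $N$ Monte Carlo experiments for each set of a finite nested chain. Chen, Aravena and Zhou showed that, if all the volumes lie between two positive constants $\Vmin<\Vmax$, the expected total number of experiments is less than $(1+\ln(\Vmax/\Vmin))N$, however long the chain is.

In this note we prove their theorem by counting the samples according to where they land, instead of where they are drawn from. The expected number of samples between two consecutive sets then follows directly from linearity of expectation. The proof needs no recursion, no induction on the distribution of the samples and no auxiliary lemma.
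\end{abstract}

\section{Introduction}

In probabilistic robustness analysis one asks what fraction of an uncertainty set satisfies a requirement $\mathbf{P}$, and how this fraction changes as the set grows \cite{BLT}. An \emph{experiment} consists of drawing a uniform sample from the set and testing $\mathbf{P}$ on it. If $m$ sets are treated separately, $N$ experiments for each of them cost $Nm$ tests. The \emph{sample reuse} algorithm of Chen, Zhou and Aravena \cite{CZA04} visits nested sets in decreasing order and credits each experiment to all the smaller sets that contain its sample.

The expected cost was computed in \cite{CZA04} for dilates of a fixed set, and was bounded independently of $m$ in \cite{CZA08}. Chen, Aravena and Zhou \cite{CAZ} extended the bound to arbitrary nested sets. We know of two earlier routes to their theorem.

The first is by recursion \cite{CZA04,CAZ}. The expected number of new samples for one set is expressed, through the evaluation of random sums, in terms of the corresponding numbers for all the larger sets. The resulting triangular system is solved, and the solution is summed and estimated.

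The second is through the distribution of the samples. Chen \cite[Theorem 2]{Chen} proved, by summing over the possible subsets of retained samples, that one step of reuse again produces independent uniform samples. Induction along the chain then gives the expected cost of each step. This route can be shortened by following one sample at a time, as the radial sampling algorithm of \cite{CZA07} does, but one must still show that a step preserves uniformity and carry this property down the chain. With a considerably longer argument, Chen also dominated the cost beyond the first $N$ experiments by a Poisson variable \cite[Theorem 3]{Chen}. Huber and Schott \cite{HS} obtain a related Poisson law for continuous families of sets.

Both routes charge an experiment to the set from which it is drawn, and both pass information from each stage to the next. We charge it to the \emph{smallest set in which it lands}. The expected charge of each set can then be found on its own, with no knowledge of the others.

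\section{Absolute Bound of Complexity}

Let $\B_1\subseteq\B_2\subseteq\cdots\subseteq\B_m$ be measurable sets with positive finite volumes $v_i=\vol(\B_i)$, and let $N$ be a positive integer. The sample reuse algorithm runs through the stages $j=m,m-1,\ldots,1$, in this order.

\begin{quote}
{\bf Stage $j$.} Let $\bn_j$ be $N$ minus the number of earlier samples that lie in $\B_j$. Draw $\bn_j$ new samples, independently and uniformly, from $\B_j$, and test $\mathbf{P}$ on them.
\end{quote}

At the end of stage $j$, exactly $N$ samples lie in $\B_j$, and these are the experiments used for that set. At most $N$ samples lie in the next smaller set, so the next stage is well defined. The total number of experiments is $\bn=\bn_1+\cdots+\bn_m$.

\begin{theorem}[Chen, Aravena and Zhou \cite{CAZ}]\label{main}
Suppose that $0<\Vmin\le v_1\le v_m\le\Vmax<\infty$. Then the sample reuse algorithm satisfies
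\[
\boxed{\;\E[\bn]\le\left(1+\ln\frac{\Vmax}{\Vmin}\right)N\;}
\]
and the inequality is strict whenever $\Vmin<\Vmax$.
\end{theorem}

\begin{remark}
The statement in \cite{CAZ} has a strict inequality and also allows $\Vmin=\Vmax$. In that degenerate case both sides equal $N$, because $\bn\ge\bn_m=N$. Theorem \ref{main} therefore gives the strict inequality in every case in which it is true.
\end{remark}

Taking $\Vmin=c\,r_{\mathrm{min}}^d$ and $\Vmax=c\,r_{\mathrm{max}}^d$, one recovers the bound of \cite{CZA08}.

\begin{corollary}
Suppose that the nested sets have volumes $v_i=c\,r_i^d$, where $c,d>0$ and $0<r_{\mathrm{min}}\le r_1<r_m\le r_{\mathrm{max}}<\infty$. Then
\[
\E[\bn]<\left(1+d\ln\frac{r_{\mathrm{max}}}{r_{\mathrm{min}}}\right)N.
\]
\end{corollary}

\subsection{Observations about the proof}

Two ingredients come from earlier work. One is the observation on which the algorithm was founded \cite{CZA04}: a uniform sample that falls in a subset is uniform on that subset. We apply it only to new draws, for which it is the definition of uniformity. The other is the closing comparison of a sum with a logarithm, which is the same as in \cite{CAZ}. What is changed is the count that connects them. The location of the samples was also studied, for balls, in \cite[Theorem 5]{Chen}, where the reasoning goes in the opposite direction, from the cost to the location.

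The only probabilistic assumption we use is that each draw, given that it is made, is uniform on its set. The draws within a stage need not be independent. Consecutive volumes may be equal, and $\vol$ may be any measure, provided that samples are counted with multiplicity.

\section{Proof of Main Theorem}\label{proof}

Put $\B_0=\emptyset$ and $v_0=0$. The \emph{layer} $\Lay_i=\B_i\setminus\B_{i-1}$ occupies the fraction $p_i=1-v_{i-1}/v_i$ of $\B_i$. Regard each stage $j$ as having $N$ possible draws, of which the first $\bn_j$ are made. A draw that is not made lies in no set.

Fix $i$. Every stage $j\ge i$ draws uniformly from a set containing $\B_i$, so its $\ell$-th possible draw $q$ satisfies
\begin{equation}\label{key}
\Pr\{q\in\Lay_i\}=p_i\,\Pr\{q\in\B_i\};
\end{equation}
indeed, both sides equal $\Pr\{\bn_j\ge\ell\}\,(v_i-v_{i-1})/v_j$. Sum (\ref{key}) over $j\ge i$ and $\ell\le N$. Exactly $N$ of these draws lie in $\B_i$, so the right side becomes $Np_i$. The remaining stages draw inside $\B_{i-1}$, so the left side becomes the expected number of samples of the entire run that lie in $\Lay_i$. Since the layers partition $\B_m$,
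\begin{equation}\label{total}
\frac{\E[\bn]}{N}=\sum_{i=1}^m p_i
\;\le\;1+\sum_{i=2}^m\ln\frac{v_i}{v_{i-1}}
\;=\;1+\ln\frac{v_m}{v_1}
\;\le\;1+\ln\frac{\Vmax}{\Vmin}.
\end{equation}
Here we used $p_1=1$ and $1-x\le\ln(1/x)$, in which equality holds only at $x=1$. The first inequality in (\ref{total}) is thus strict if $v_1<v_m$, and the second is strict if $v_1=v_m$ and $\Vmin<\Vmax$. This proves Theorem \ref{main}. \hfill$\Box$

\section{Comparison with Other Sampling Methods}

The layers also show that the cost of sample reuse cannot be lowered within a natural class of methods. This section is not needed for Theorem \ref{main}.

Consider a randomized method that performs $\bn'$ experiments and assigns to each $\B_i$ exactly $N$ different experiments with samples in $\B_i$. An experiment may serve several sets. Call the method \emph{unbiased} if, for every $i$ and every measurable $A\subseteq\B_i$, the expected number of samples assigned to $\B_i$ that lie in $A$ is $N\vol(A)/v_i$. This says that the unweighted frequency of success estimates the true fraction without bias, whatever the requirement $\mathbf{P}$ may be.

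Sample reuse is unbiased: equation (\ref{key}) remains true with $A$ in place of $\Lay_i$ and $\vol(A)/v_i$ in place of $p_i$, and it can be summed over the stages $j\ge i$ as before. On the other hand, the choice $A=\Lay_i$ shows that any unbiased method performs on average at least $Np_i$ experiments in $\Lay_i$. The layers are disjoint, and hence
\[
\E[\bn']\ge N\sum_{i=1}^m p_i=\E[\bn].
\]
Thus \emph{sample reuse has the least expected cost among the methods that are unbiased in this sense}. For $N=1$, the lower bound is an instance of the familiar fact that the expected number of distinct values in a coupling is at least the integral of the maximum of the densities. See \cite{MS,PFKA} for this coupling problem.

\section{Conclusions}

The complexity bound for sample reuse over nested sets comes from one fact. When a set receives its $N$-th sample, all the draws made so far have come from sets containing it, and no later draw can reach its outer layer. That layer therefore receives, on average, its proportional share of $N$ samples. Adding the shares gives the exact expected cost, and the logarithmic bound follows.

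\begin{thebibliography}{9}

\bibitem{BLT} B. R. Barmish, C. M. Lagoa and R. Tempo, ``Radially truncated uniform distributions for probabilistic robustness of control systems,'' {\it Proceedings of the American Control Conference}, pp. 853--857, 1997.

\bibitem{Chen} X. Chen, ``Robust estimation of mean values,'' arXiv:0810.4727, 2008.

\bibitem{CAZ} X. Chen, J. L. Aravena and K. Zhou, ``Sample reuse techniques of randomized algorithms for control under uncertainty,'' arXiv:0805.1660, 2008.

\bibitem{CZA04} X. Chen, K. Zhou and J. L. Aravena, ``Fast construction of robustness degradation function,'' {\it SIAM Journal on Control and Optimization}, vol. 42, pp. 1960--1971, 2004.

\bibitem{CZA07} X. Chen, K. Zhou and J. L. Aravena, ``A statistical theory for the analysis of uncertain systems,'' arXiv:0707.0823, 2007.

\bibitem{CZA08} X. Chen, K. Zhou and J. L. Aravena, ``Probabilistic robustness analysis --- risks, complexity and algorithms,'' {\it SIAM Journal on Control and Optimization}, vol. 47, pp. 2693--2723, 2008.

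\bibitem{HS} M. Huber and S. Schott, ``Random construction of interpolating sets for high dimensional integration,'' arXiv:1112.3692, 2011.

\bibitem{MS} A. Makur and J. Singh, ``Doeblin coefficients and related measures,'' arXiv:2309.08475, 2023.

\bibitem{PFKA} B. Phan, G. Flamich, A. Khisti and S. Asoodeh, ``Multi-marginal couplings for Metropolis--Hastings,'' arXiv:2605.12807, 2026.

\end{thebibliography}

\end{document}
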